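# Fraud Deterrence with Paper Audits in Toss-Up Elections: An Equitable Rule Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*— Vora and Kulkarni showed that deterring an adversary who can rewrite an electronic voting machine costs a false-alarm probability of $p(1-p)$, where $p$ is the adversary's prior probability of winning. We ask how far this threshold falls if the detector may compare $k$ of the $n$ recorded votes with paper ballots. We assume two candidates, independent uniform votes, and an adversary equally likely to back either candidate. Under majority rule the threshold is asymptotically unchanged when $k=o(\sqrt n)$. We show that the exponent $1/2$ can be beaten. For a small constant $c>0$ and infinitely many $n$, we construct a monotone, neutral and equitable rule for which $\lceil n^{1/2-c}\rceil$ ballots reduce the threshold to $O(n^{-c})$. We then show that for every equitable rule the threshold is at least $\frac12p(1-p)-\frac54kn^{-1/3}$, and that the constant $\frac12$ is best possible. The optimal exponent thus lies in $[1/3,1/2)$. We do not determine its value.**

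## I. Introduction

An electronic voting machine (EVM) that has been hacked can report any votes at all. Vora and Kulkarni [1] modelled this as a game between an *adversary*, who rewrites the record, and a *detector*, who reads the record and may annul the election. To hold the adversary to its prior winning probability $p$, their detector must accept a false-alarm probability of $p(1-p)$. This *deterrence threshold* is largest in a toss-up election, where it equals $1/4$.

The usual remedy is a paper trail. The detector opens a few paper ballots and compares them with the record. How many must it open before the threshold becomes small? And can a better choice of voting rule reduce this number?

The second question is natural in the model of [1], which allows any winning set. It needs a fairness condition, since a dictatorship can be audited with one ballot. We require the rule to be *equitable*, which means that its symmetries can carry any voter to any other. Throughout, there are two candidates, the $n$ votes are independent and uniform, and the adversary is equally likely to back either candidate.

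One would expect the answer to be $\sqrt n$. Majority rule needs that order of ballots under every audit, and every rule needs it under uniform sampling (Theorem 3.2). Our main result is that the exponent drops when the rule and the audit are designed together. For infinitely many $n$ there is a monotone, neutral and equitable rule whose threshold vanishes with $\lceil n^{1/2-c}\rceil$ ballots (Theorem 4.1). Our proof gives $c=10^{-8}$, so this is a statement about exponents and not a practical proposal. In the other direction, $o(n^{1/3})$ ballots can at best halve the threshold of an equitable rule, up to an additive $o(1)$ (Theorem 5.1).

Comparing ballots with a record is standard in risk-limiting audits [2], and Rivest et al. [3] proposed designing rules for ease of audit. Several earlier results point to $\sqrt n$. Bartholdi et al. [4] show that winning coalitions of equitable neutral rules have at least $\sqrt n$ members. Benjamini et al. [5] show that evaluating a balanced function requires reading some bit with probability $\Omega(n^{-1/2})$. An audit is a randomized certificate in the sense of Aaronson [6], and R. Kulkarni and Tal [7] show that every nonconstant transitive function needs randomized certificates of size $\Omega(\sqrt n)$ on its worst input. Theorem 4.1 shows that this last bound fails on typical inputs, even for balanced monotone functions. We know of no earlier such example.

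Our lower bound builds on Turturean's proof of the Aaronson–Ambainis conjecture [8], explained in [9], and on the concentration inequality of Bansal, Lovett and Sinha [10]. The exponent $1/3$ comes from these works. Their inequalities concern one function with two-sided certificates. Deterrence constrains the adversary only on average, and leads to two functions with one-sided certificates. We use a coupling from [10] to prove a correlation inequality for such pairs, a fractional relative of the dual BKR inequality [11]. The authors of [10] also show that the correction term in their tail bound is necessary. That statement concerns tails of general real functions and does not imply Theorem 4.1.

Section II sets up the game, and Section III proves the two square-root bounds. The new rule is built in Section IV. Section V gives the lower bound for equitable rules, and Section VI concludes.

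## II. Problem Formulation

### A. Notation

The true votes $X$ are uniform on $\Omega=\{-1,1\}^n$. We write $\Delta(x,y)=\{i:x_i\ne y_i\}$, and $x^i$ for $x$ with vote $i$ flipped. For $\lambda\in\mathbb R_+^n$ and $R\subseteq[n]$, let $\lambda(R)=\sum_{i\in R}\lambda_i$. Let $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, applied coordinatewise to vectors.

A family of vectors $\lambda^y\in\mathbb R_+^n$, $y\in\Omega$, is a *lower certificate* for $F:\Omega\to\mathbb R$ if
$$F(y)-F(x)\le\lambda^y(\Delta(x,y))\qquad\forall\,x,y.$$
It is a *certificate* if the same bound holds for $|F(y)-F(x)|$. Its *cost* is $\mathbb E\|\lambda^X\|_1$. Every lower certificate satisfies
$$\mathbb E|F(X)-F(X^i)|=2\,\mathbb E(F(X)-F(X^i))^+\le2\,\mathbb E\lambda^X_i.\tag{1}$$

A function on $\Omega$ is *equitable* if it is invariant under a transitive group of permutations of $[n]$. A *rule* is a nonconstant map $f:\Omega\to\{-1,1\}$. It is *monotone* if it is nondecreasing in each vote, and *neutral* if $f(-x)=-f(x)$. Its winning sets are $\mathcal W_\pm=f^{-1}(\pm1)$. We put $p_\theta=\mathbb P(\mathcal W_\theta)$ and $p=p_+$.

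### B. The EVM game with a paper trail

The adversary has a type $\theta\in\{+,-\}$, each with probability $1/2$. It sees $X$ and writes a record $Y$. As in [1], it leaves $Y=X$ when $X\in\mathcal W_\theta$. The detector sees $Y$ and, using private randomness, opens at most $k$ true votes. It then declares $H_0$ (accept) or $H_1$ (annul). The adversary wins if $Y\in\mathcal W_\theta$ and the detector declares $H_0$.

A mismatch proves fraud, so we may assume that it leads to $H_1$. Until a mismatch occurs, the record predicts every ballot opened, so adaptivity does not help. A detector strategy therefore draws, given $y$, a set $R$ with $|R|\le k$ and a provisional verdict. It accepts if that verdict is $H_0$ and $x_R=y_R$.

Let $\pi(x,y)$ be the probability of acceptance when $X=x$ and $Y=y$, and let $\omega^y_i=\mathbb P(i\in R\mid Y=y)$. Define
$$V_\theta(x)=\max_{y\in\mathcal W_\theta}\pi(x,y),$$
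$$r_\theta=\mathbb E\big[(1-\pi(X,X))\mathbf 1_{\mathcal W_\theta}(X)\big],\qquad \mu_\theta=\mathbb E\big[V_\theta(X)\mathbf 1_{\Omega\setminus\mathcal W_\theta}(X)\big].$$
A best response of type $\theta$ wins with probability $p_\theta-r_\theta+\mu_\theta$. Following [1, Section V], the false-alarm probability is $P_F=(r_++r_-)/2$. This is half the probability that an untampered election is annulled.

**Definition 2.1:** A detector *deters* if neither type can win with probability above its prior, that is, if $\mu_\theta\le r_\theta$ for both $\theta$. The *deterrence threshold* $\gamma_D(f,k)$ is the least $P_F$ of a deterring detector that opens at most $k$ ballots.

In the simultaneous-move game of [1], the detector minimizes missed detection subject to $P_F\le\gamma$. A Nash equilibrium in which neither type beats its prior clearly requires $\gamma\ge\gamma_D(f,k)$.

For neutral rules, such an equilibrium exists for every $\gamma\in[\gamma_D(f,k),1/2]$. To see this, consider the zero-sum game for missed detection in which a losing type $\theta$ writes a record in $\mathcal W_\theta$. Its value $v=\min_{P_F\le\gamma}(\mu_++\mu_-)/2$ is at most $\gamma_D(f,k)$. Average a minimax detector with its mirror image under $x\mapsto-x$, and scale down its acceptance probabilities until $P_F=\gamma$. It is still minimax and has $\mu_\theta=v\le\gamma=r_\theta$. For a fixed detector, the winning and missed-detection probabilities differ by a constant, as observed in [1]. Hence this detector and a maximin adversary form a Nash equilibrium.

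## III. The Square-Root Barrier

In this section we show that changing only the rule, or only the audit, cannot beat $\sqrt n$. We first record three properties of $V_\theta$.

**Lemma 3.1:** Fix a rule $f$ and a deterring detector that opens at most $k$ ballots.

1. $V_\theta$ has a lower certificate with $\|\lambda^x\|_1\le k$ and $\lambda^x_i\le\max_y\omega^y_i$ for all $x,i$.
2. $r_\theta\ge p(1-p)-\mathrm{Cov}(V_\theta,\mathbf 1_{\mathcal W_\theta})$.
3. If $f$ is equitable, there is a deterring detector with the same $k$ and $P_F$ for which each $V_\theta$ is invariant under all permutations preserving $f$, and the certificates in 1) satisfy $\mathbb E\lambda_i^X\le k/n$.

*Proof:* 1) Replacing $x$ by $x'$ affects the verdict only if $R$ meets $\Delta(x,x')$. So if $y$ attains $V_\theta(x)$, then
$$V_\theta(x')\ge\pi(x',y)\ge V_\theta(x)-\omega^y(\Delta(x,x')).$$
Let $\lambda^x$ be the average of $\omega^y$ over all such $y$.

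2) Let $C$ denote the covariance. We have
$$p_\theta-r_\theta\le p_\theta\,\mathbb EV_\theta+C,\qquad(1-p_\theta)\,\mathbb EV_\theta-C=\mu_\theta\le r_\theta.$$
Multiply the first inequality by $1-p_\theta$ and the second by $p_\theta$, and add.

3) Average the detector over the permutations preserving $f$. This keeps $r_\theta$ fixed. It does not increase $\mu_\theta$, which is convex in $\pi$. The certificates in 1) are now equivariant, so $\mathbb E\lambda_i^X$ does not depend on $i$. ∎

**Theorem 3.2:**

1. For any rule, a deterring detector with $\omega_i^y\le\delta$ for all $i,y$ has $P_F\ge p(1-p)-\delta\sqrt n/4$. Moreover, $\gamma_D(f,0)=p(1-p)$.
2. For majority rule with $n$ odd, $\gamma_D(f,k)\ge\frac14-k/\sqrt{2n}$.

*Proof:* 1) One vote changes $V_\theta$ by at most $\delta$, so $\mathrm{Var}\,V_\theta\le n\delta^2/4$ by the Efron–Stein inequality. Apply Lemma 3.1(2) and Cauchy–Schwarz. For $k=0$, equality is attained by accepting each $y\in\mathcal W_\theta$ with probability $p_\theta$.

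2) By Lemma 3.1(3) we may take $V_\theta(x)=v(\nu(x))$, where $\nu$ counts the $+1$ votes. Let $\beta_j=\binom{n-1}{j}2^{1-n}$. By (1),
$$\sum_j\beta_j|v(j+1)-v(j)|\le2k/n.$$
The ratio $\mathbb P(\nu>j)/\beta_j=\frac12+\sum_{i\ge1}\beta_{j+i}/\beta_j$ is nonincreasing in $j$, by log-concavity. At $j=(n-1)/2$ it equals $1/(2\beta_j)\le\sqrt{2n}/2$. Using symmetry for smaller $j$, we get
$$|\mathrm{Cov}(\mathbf 1_{\nu>j},\mathbf 1_{\mathcal W_\theta})|=\tfrac12\min\{\mathbb P(\nu>j),\mathbb P(\nu\le j)\}\le\beta_j\sqrt{2n}/4.$$
Since $V_\theta=v(0)+\sum_j(v(j+1)-v(j))\mathbf 1_{\nu>j}$, the covariance in Lemma 3.1(2) is at most $k/\sqrt{2n}$. ∎

Thus $k=0$ recovers the threshold of [1]. Uniform sampling has $\delta=k/n$, so with $o(\sqrt n)$ ballots it lowers the threshold by only $o(1)$, whatever the rule.

## IV. A Rule Below the Barrier

In this section we prove our main result.

**Theorem 4.1:** Let $c=10^{-8}$. For infinitely many $n$ there is a monotone, neutral and equitable rule $f$ such that, under uniform votes,
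$$\gamma_D\big(f,\lceil n^{1/2-c}\rceil\big)\le2n^{-c}.$$
The detector achieving this bound also satisfies $\pi(x,y)\le\exp(-n^c/3)$ for *all* $x,y$ with $f(x)\ne f(y)$.

The rule is the sign of a score built from nested districts. Adding the scores of $m$ districts and normalizing the variance multiplies the certificate cost by $\sqrt m$. We add a small quadratic term to this sum. The term raises the variance, while its contribution to each partial derivative has mean zero. So if the gradient were a certificate, each level would save a constant factor.

The difficulty is that the adversary chooses the record at which the gradient is evaluated. It could try to lower the derivatives of exactly those districts that it alters. We prevent this by placing the quadratic term on a graph in which small sets span few edges.

### A. Combining the scores of districts

Fix a prime $q$ with $10^{26}<q<2\cdot10^{26}$, and set
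$$m=q^4,\quad\varepsilon=10^{-2},\quad\eta=10^{-6},\quad B=10^7,\quad M=B\sqrt m/2.$$
Note that $\ln m<250$.

We use the classical elliptic affine polar graph. The choice was suggested by Goldberg and Shaked-Monderer [12], who use strongly regular graphs to find nonnegative matrices that are nearly negative semidefinite.

**Lemma 4.2:** There is a loopless vertex-transitive graph on $m$ vertices, of degree $D\in[q^3/4,q^3]$, whose adjacency matrix $A$ satisfies
$$h^{\mathsf T}Ah\le q\|h\|_2^2+\|h\|_1^2/q\qquad\forall\,h\in\mathbb R^m.\tag{2}$$

*Proof:* Let $\rho$ be a quadratic nonresidue and let $\Phi(v)=v_1^2+v_2^2+v_3^2+\rho v_4^2$ on $\mathbb F_q^4$. Join $v\ne v'$ when $\Phi(v-v')=0$. This is a Cayley graph. With $e(t)=\exp(2\pi\mathrm it/q)$, its eigenvalue at $\xi\in\mathbb F_q^4$ is
$$-1+\frac1q\sum_{s\in\mathbb F_q}\sum_ve\big(s\Phi(v)+\xi\cdot v\big)=-1+q^3\mathbf 1_{\xi=0}-q\sum_{s\ne0}e\Big(-\frac{\xi_1^2+\xi_2^2+\xi_3^2+\xi_4^2/\rho}{4s}\Big).$$
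Here we completed the squares and used that the four quadratic Gauss sums have product $-q^2$. The last sum is $q-1$ or $-1$. So $D=q^3-q^2+q-1$, and every other eigenvalue is at most $q-1$. Since $D/m\le1/q$, (2) follows. ∎

For $b\in\mathbb R^m$ define
$$\varphi(b)=\sum_jb_j+\frac{\varepsilon}{2\sqrt D}\,b^{\mathsf T}Ab,\qquad u_j(b)=\frac{\partial\varphi}{\partial b_j}=1+\frac{\varepsilon(Ab)_j}{\sqrt D}.$$
Let $\widehat\varphi$ be $\varphi$ clipped to $[-M,M]$, and let
$$\mathcal G=\{b\in[-B,B]^m:\ \tfrac12\le u_j(b)\le\tfrac32\ \ \forall j\}.$$
This set is compact and contains $0$. Put $w_j(b)=u_j(b)+\eta$ for $b\in\mathcal G$, and $w_j(b)=2$ otherwise.

**Lemma 4.3:** There is a nondecreasing function $g:[-B,B]^m\to[-M,M]$, invariant under the automorphisms of the graph, such that $g=\widehat\varphi$ on $\mathcal G$ and
$$|g(a)-g(b)|\le\sum_jw_j(b)|a_j-b_j|\qquad\forall\,a,b\in[-B,B]^m.\tag{3}$$

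*Proof:* We first show that for $b,b'\in\mathcal G$ and $h=b'-b$,
$$\widehat\varphi(b')-\widehat\varphi(b)\le\sum_j\min\{w_j(b),w_j(b')\}\,h_j^+.\tag{4}$$
Let $s=\|h^+\|_1$. If $s\ge4M$, the right side is at least $2M$. If $\varphi(b')\le\varphi(b)$, the left side is at most zero. In both cases (4) holds, so assume neither. As $\varphi$ is quadratic,
$$0<\varphi(b')-\varphi(b)=\sum_j\frac{u_j(b)+u_j(b')}2\,h_j\le\tfrac32s-\tfrac12\|h^-\|_1.$$
Hence $\|h\|_1\le4s\le16M=8Bq^2$. Also $\|h\|_\infty\le2B$. Applying (2) to the vector $|h|$ gives
$$|h|^{\mathsf T}A|h|\le(2Bq+8Bq)\|h\|_1\le40Bqs.$$
Since $|u_j(b')-u_j(b)|\le\varepsilon(A|h|)_j/\sqrt D$, we obtain
$$\varphi(b')-\varphi(b)\le\sum_j\min\{u_j(b),u_j(b')\}\,h_j^++\frac{\varepsilon}{2\sqrt D}|h|^{\mathsf T}A|h|.$$
The last term is at most $40\varepsilon Bs/\sqrt q\le\eta s$. Clipping cannot increase a positive difference, so (4) follows.

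We now extend $\widehat\varphi$ from $\mathcal G$ by a variant of McShane's formula [13]:
$$g(a)=\max\Big\{-M,\ \max_{b'\in\mathcal G}\Big[\widehat\varphi(b')-\sum_jw_j(b')(b'_j-a_j)^+\Big]\Big\}.$$
This function is nondecreasing and invariant, and takes values in $[-M,M]$. It is $2$-Lipschitz in the $\ell_1$ norm, which gives (3) for $b\notin\mathcal G$.

Let $b\in\mathcal G$. Taking $b'=b$ gives the lower bound in
$$-\sum_jw_j(b)(b_j-a_j)^+\le g(a)-\widehat\varphi(b)\le\sum_jw_j(b)(a_j-b_j)^+.$$
The upper bound follows from (4) and the inequality $(b_j'-b_j)^+-(b_j'-a_j)^+\le(a_j-b_j)^+$. Setting $a=b$ shows $g(b)=\widehat\varphi(b)$, and (3) follows. ∎

The next lemma shows that the gain in standard deviation exceeds the increase in the weights.

**Lemma 4.4:** Let $b_1,\dots,b_m$ be independent, with mean $0$, variance $1$ and $|b_j|\le B$. Then
$$\mathbb E[w_j(b)\mid b_j]\le1+2\cdot10^{-6},\qquad\sqrt{\mathrm{Var}\,g(b)}\ge(1+2.3\cdot10^{-5})\sqrt m.$$

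*Proof:* If $b\notin\mathcal G$, then $|(Ab)_i|>50\sqrt D$ for some $i$. The variable $b_j$ contributes at most $B\le\sqrt D$ to this sum. For $|t|\le1/B$ we have $\mathbb Ee^{tb_l}\le1+t^2\le e^{t^2}$. A Chernoff bound with $t=\pm24/\sqrt D$ therefore gives
$$\mathbb P(b\notin\mathcal G\mid b_j)\le2m\,e^{24^2-24\cdot49}=2m\,e^{-600}<10^{-100}.\tag{5}$$
The graph has no loops, so $\mathbb E[u_j\mid b_j]=1$. Also $|u_j|\le1+\varepsilon B\sqrt D<10^{45}$ and
$$w_j\le u_j+\eta+(2+|u_j|)\mathbf 1_{b\notin\mathcal G}.$$
With (5), this proves the first claim.

Let $U=\varphi(b)/\sqrt m$. The graph has $mD/2$ edges, and distinct multilinear monomials are orthogonal. Hence $\mathrm{Var}\,U=1+\varepsilon^2/2$, and the standard deviation of $U$ is at least $1+2.4\cdot10^{-5}$.

To control the clipping we bound $\kappa=\mathbb EU^4$. Write $U=\sum_jd_j$, where
$$d_j=\frac{b_jv_j}{\sqrt m},\qquad v_j=1+\frac{\varepsilon}{\sqrt D}\sum_{i<j}A_{ij}b_i.$$
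The fourth moment of $D^{-1/2}\sum_{i<j}A_{ij}b_i$ is at most $3+B^2/D\le4$, so $\mathbb Ev_j^4\le2$. The partial sums $U_j=d_1+\dots+d_j$ form a martingale. Therefore $\mathbb EU_j^4\le\kappa$, and using $4|U_{j-1}d_j^3|\le2U_{j-1}^2d_j^2+2d_j^4$,
$$\mathbb EU_j^4-\mathbb EU_{j-1}^4\le8\,\mathbb E[U_{j-1}^2d_j^2]+3\,\mathbb Ed_j^4\le\frac{8\sqrt{2\kappa}}m+\frac{6B^2}{m^2}.$$
Summing gives $\kappa\le8\sqrt{2\kappa}+1$, so $\sqrt\kappa\le12$.

Now $|U-\widehat\varphi(b)/\sqrt m|=(|U|-B/2)^+\le U^2/(2B)$. Moreover $g=\widehat\varphi$ on $\mathcal G$, and $|g-\widehat\varphi|\le B\sqrt m$ everywhere. By (5),
$$\big(\mathbb E(U-g(b)/\sqrt m)^2\big)^{1/2}\le6/B+10^{-50}B<10^{-6}.$$
The second claim follows from the triangle inequality for standard deviations. ∎

### B. The rule and its audit

We iterate $g$ to accumulate the saving.

**Lemma 4.5:** For every $L\ge0$ there is a nondecreasing equitable function $F_L$ of $m^L$ votes with mean $0$, variance $1$ and $|F_L|\le B$, which has a certificate of cost $K_L\le2(m^L)^{1/2-8c}$.

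*Proof:* Take $F_0(x)=x$ with $\lambda^y=2$. Suppose $F_L$ and its certificate $\lambda$ are given. Split a string $y$ of $m^{L+1}$ votes into blocks $y^{(1)},\dots,y^{(m)}$, and let $b_j=F_L(y^{(j)})$. Define
$$F_{L+1}(y)=\frac{g(b)-\mathbb Eg}{\sigma},\qquad\sigma^2=\mathrm{Var}\,g,$$
where the mean and variance are taken under uniform votes. By Lemma 4.4, $\sigma\ge\sqrt m$, so $|F_{L+1}|\le2M/\sqrt m=B$. The function is nondecreasing. It is equitable, because graph automorphisms permute the blocks transitively and the symmetries of $F_L$ act transitively within each block.

Give vote $i$ of block $j$ the weight $w_j(b)\lambda_i^{y^{(j)}}/\sigma$. By (3), these weights form a certificate. To bound its cost, condition on block $j$ in the $j$-th term and apply Lemma 4.4:
$$K_{L+1}\le\frac{1+2\cdot10^{-6}}{1+2.3\cdot10^{-5}}\sqrt m\,K_L\le e^{-2\cdot10^{-5}}\sqrt m\,K_L\le m^{1/2-8c}K_L.$$
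The last step uses $\ln m<250$. ∎

It remains to turn this score into a rule and a detector.

*Proof of Theorem 4.1:* Let $N=m^L$ and $n=N^2$, which is odd. The function $T(x)=F_L(x)-F_L(-x)$ is odd, nondecreasing and equitable, and $|T|\le2B$. By Harris's inequality, the nondecreasing function $F_L(x)$ and the nonincreasing function $F_L(-x)$ have nonpositive covariance. Hence $\mathrm{Var}\,T\ge2$. The vectors $\lambda^y+\lambda^{-y}$ form a certificate for $T$ of cost $2K_L$.

Split the $n$ votes into $N$ blocks of size $N$, and put
$$S(x)=\frac1{\sqrt{N\,\mathrm{Var}\,T}}\sum_{j=1}^NT(x^{(j)}).$$
Then $S$ has a certificate $\Lambda$ of cost at most $\sqrt{2N}K_L\le3n^{1/2-4c}$. By the Berry–Esseen theorem, the distribution function of $S(X)$ is within $O(n^{-1/4})$ of the standard normal one.

Let $f(x)$ be the sign of $S(x)$, with majority rule deciding when $S(x)=0$. This rule is monotone, neutral and equitable.

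Let $\tau=n^{-c}$ and $k=\lceil n^{1/2-c}\rceil$. On reading $y$, the detector acts as follows.

- If $|S(y)|\le2\tau$ or $\|\Lambda^y\|_1>3n^{1/2-3c}$, it declares $H_1$.
- Otherwise it draws $k$ ballots independently from the distribution $\Lambda^y/\|\Lambda^y\|_1$, and declares $H_0$ exactly when all of them match the record.

The second step is sampling in proportion to an error bound, as in [14]. By the normal approximation and Markov's inequality, for large $L$,
$$P_F\le\tfrac12\Big(\frac{4\tau}{\sqrt{2\pi}}+O(n^{-1/4})+\tau\Big)\le2n^{-c}.$$

Suppose $y$ reaches the second step and $|S(x)-S(y)|\ge\tau$. Then $\Lambda^y(\Delta(x,y))\ge\tau$, so each draw finds a mismatch with probability at least $n^{-1/2+2c}/3$. Therefore
$$\pi(x,y)\le\exp(-n^c/3).\tag{6}$$
For such a record $y$, this covers every $x$ with $f(x)\ne f(y)$. All other records have $\pi(x,y)=0$. This proves the last claim of the theorem.

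Finally, a record in $\mathcal W_+$ can be accepted only if $S(y)>2\tau$. By (6), type $+$ wins with probability at most
$$\mathbb P(S(X)>\tau)+e^{-n^c/3}\le\tfrac12-\tfrac\tau3+O(n^{-1/4})+e^{-n^c/3}.$$
This is below $1/2$ for large $L$. The same holds for type $-$, so the detector deters. ∎

Observe that this detector also deters an adversary who may tamper with elections that it has already won.

The saving has a price. By (1), a score of variance one and cost $K$ has correlation at most $K/\sqrt n$ with the vote margin $\sum_iX_i$. So under uniform votes our score is asymptotically uncorrelated with the popular vote, as is every unit-variance score of cost $o(\sqrt n)$.

## V. A Lower Bound for Equitable Rules

We now bound how much further the choice of rule can help. Neither monotonicity nor neutrality is assumed here.

**Theorem 5.1:** Under uniform votes, every equitable rule $f$ and every $k\ge1$ satisfy
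$$\gamma_D(f,k)\ge\tfrac12\,p(1-p)-\tfrac54\,k\,n^{-1/3}.$$
The constant $\frac12$ cannot be increased: for infinitely many $n$ there are monotone equitable rules with $p\to1-1/e$ and $\gamma_D(f,\lfloor\log_2n\rfloor)\le\frac12p(1-p)$.

We use the following coupling, which Bansal, Lovett and Sinha derive from Turturean's strengthening [8] of Reimer's butterfly lemma. For $\mathcal A\subseteq\Omega$ and $J\subseteq[n]$, let $\mathrm{int}_J(\mathcal A)$ be the set of points that remain in $\mathcal A$ however their coordinates in $J$ are set. Let $I_i(\mathcal A)=\mathbb P(\mathbf 1_{\mathcal A}(X)\ne\mathbf 1_{\mathcal A}(X^i))$.

**Lemma 5.2 ([10, Lemma 2.2]):** Let $\mathcal A\subseteq\Omega$ and $\alpha>0$. For each $x\in\Omega$, let $J(x)\subseteq[n]$ satisfy $\mathbb P(\mathrm{int}_{J(x)}(\mathcal A))\ge\alpha$. Then the uniform point $X$ can be coupled with a random point $X'\in\mathcal A$ so that

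1. $X'_i=X_i$ for all $i\in J(X)$;
2. $\alpha\,\mathbb P(X'=z)\le2^{-n}$ for all $z$;
3. $\alpha\,\mathbb P(X_i'\ne X_i)\le I_i(\mathcal A)/4$ for all $i$.

The next proof adapts the argument of [10, Lemma 3.4], which freezes the coordinates of large weight, to a pair of functions.

**Lemma 5.3:** Let $k,\delta>0$, and let $F,G:\Omega\to[0,1]$ have lower certificates $\lambda,\zeta$ respectively. Suppose $\|\lambda^x\|_1,\|\zeta^x\|_1\le k$ for all $x$, and $\mathbb E\lambda_i^X\le\delta$ for all $i$. Then
$$\mathrm{Cov}(F,G)\ge-\tfrac52(\delta k^2)^{1/3}.$$

*Proof:* Put $h=(\delta k^2)^{1/3}$ and $J(x)=\{i:\zeta^x_i>h/k\}$, so that $|J(x)|\le k^2/h$. For $s\in[0,1]$ let
$$\mathcal A_s=\{F>s\},\qquad\alpha_s=\mathbb P(F>s+h)-h.$$
Fix $x$ and let $J=J(x)$. A point $z$ with $F(z)>s+h$ and $\lambda^z(J)\le h$ lies in $\mathrm{int}_J(\mathcal A_s)$. By Markov's inequality,
$$\mathbb P(\lambda^X(J)>h)\le\delta k^2/h^2=h.$$
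Hence $\mathbb P(\mathrm{int}_J(\mathcal A_s))\ge\alpha_s$.

If $\alpha_s>0$, take the coupling of Lemma 5.2. Property 1) gives $G(X')\ge G(X)-(h/k)|\Delta(X,X')|$. Properties 2) and 3) then give
$$\mathbb E[G\mathbf 1_{\mathcal A_s}]\ge\alpha_s\,\mathbb EG(X')\ge\alpha_s\,\mathbb EG-\frac h{4k}\sum_iI_i(\mathcal A_s).$$
The inequality between the outer terms is trivial when $\alpha_s\le0$.

We integrate it over $s\in[0,1]$. We have $\int_0^1\alpha_s\,ds\ge\mathbb EF-2h$, and by (1),
$$\int_0^1\sum_iI_i(\mathcal A_s)\,ds=\sum_i\mathbb E|F(X)-F(X^i)|\le2k.$$
Thus $\mathbb E[FG]\ge\mathbb EF\,\mathbb EG-2h-h/2$. ∎

*Proof of Theorem 5.1:* Take a deterring detector, symmetrized as in Lemma 3.1(3). Lemma 5.3 with $\delta=k/n$ gives
$$\mathbb E[V_+V_-]\ge\mathbb EV_+\,\mathbb EV_--\tfrac52kn^{-1/3}.\tag{7}$$
We have $V_+V_-\le V_+$ on $\mathcal W_-$ and $V_+V_-\le V_-$ on $\mathcal W_+$. So the left side of (7) is at most $\mu_++\mu_-$.

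Let $e_\theta=r_\theta-\mu_\theta$, which is nonnegative by deterrence. Since $\mathbb EV_\theta\ge p_\theta-e_\theta\ge0$,
$$\mathbb EV_+\,\mathbb EV_-\ge p(1-p)-e_+-e_-.$$
Substituting in (7) yields
$$2P_F=\mu_++\mu_-+e_++e_-\ge p(1-p)-\tfrac52kn^{-1/3}.$$

For the second claim we use the standard tribes rule. Divide $n=\ell2^\ell$ voters into $2^\ell$ groups of size $\ell$. Candidate $+$ wins exactly when some group votes $+1$ unanimously. This rule is monotone and equitable, and $p\to1-1/e$.

If $y\in\mathcal W_+$, the detector opens one group recorded as unanimous for $+$ and accepts if it matches. This gives $r_+=\mu_+=0$. If $y\in\mathcal W_-$, it opens nothing and accepts with probability $1-p$. This gives $r_-=\mu_-=p(1-p)$. The detector deters, opens at most $\ell\le\log_2n$ ballots, and has $P_F=\frac12p(1-p)$. ∎

For a neutral equitable rule, the theorem says that a deterring detector with $o(n^{1/3})$ ballots must annul at least a $\frac14-o(1)$ fraction of untampered elections. For the tribes rule, the threshold stays at $\frac12p(1-p)-o(1)$ throughout the range $\log_2n\le k=o(n^{1/3})$.

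## VI. Conclusion

We examined how far a paper audit can lower the deterrence threshold of [1], for two candidates, uniform votes and equally likely adversary types. Majority rule needs order $\sqrt n$ ballots for a vanishing threshold, as does every rule under uniform sampling. For infinitely many $n$, we constructed a monotone, neutral and equitable rule that needs polynomially fewer. We also showed that $o(n^{1/3})$ ballots cannot take any equitable rule below $\frac12p(1-p)-o(1)$. The least exponent that allows a vanishing threshold for neutral equitable rules therefore lies between $1/3$ and $1/2-10^{-8}$. Its exact value remains open.
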